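\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}

\title{Feedback control of the Tangle: A short proof that tips stay bounded in the fluid model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ferraro, Penzkofer, King and Shorten that their feedback controller keeps the number of tips of a DAG-based ledger bounded during a \emph{Tips Inflation Attack}. The setting is theirs: a fluid model with constant arrival rate, constant delay and any positive proportion of honest blocks. We obtain the same bound by reading off one inequality at a time when the number of tips is largest. The same device proves their stability theorem for the uncontrolled model, and gives global convergence, when the honest proportion times the number of parents exceeds one.
\end{abstract}

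\section{Introduction}

In a distributed ledger built on a Directed Acyclic Graph (DAG), new blocks are expected to approve \emph{tips}, the blocks that have no approval yet. An adversary who issues blocks without approving tips can make this backlog grow indefinitely. Proposed defences include letting tips expire \cite{camargo}, filtering the blocks admitted to the tip pool \cite{zhao}, and asking honest blocks to approve more tips when the pool is large \cite{FPKS}.

The last defence is due to Ferraro, Penzkofer, King and Shorten. They study a fluid model with unit arrival rate, delay $h>0$ and honest proportion $p\in(0,1]$. When the amount of tips is $l$, an honest block selects $k=2+r(l-C)^+$ parents, where $r,C>0$. Their main result \cite[Theorem 2]{FPKS} is that, if $l\le C$ initially, then at all later times
\[
l\le h+\max\left\{C,\frac{C}{2p},\frac1{rp}\right\}.
\]
Their proof, the only earlier one known to us, follows the solution through an excursion above the level $C$ and compares it with the solution of a linear differential equation.\footnote{Theorem numbers and comparisons refer to the arXiv version of \cite{FPKS}. We have not examined the text of the journal version.} We show that it is enough to inspect one instant. This note makes two contributions.
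\begin{itemize}
\item A proof of the bound in a few lines (Theorem~\ref{thm:control}). It needs no excursion, no comparison equation and no distinction between parameter regimes. It also covers initial tip pools larger than $C$.
\item A proof, by the same device, of the stability of the uncontrolled model for constant $k$ with $pk>1$ (Theorem~\ref{thm:free}). The local statement \cite[Theorem 1]{FPKS} is strengthened to exponential convergence of every solution.
\end{itemize}

The tools are not new. Examining a delay equation at a running maximum is Razumikhin's method \cite{myshkis}, and the exponential weight in Theorem~\ref{thm:free} is the usual argument for Halanay's inequality \cite{halanay}. Bounding solutions by the maximum of a feedback function is also familiar from equations of Mackey--Glass type; see \cite{lizrost}. Identity \eqref{eq:shift} below is used in \cite{FPKS} and appears earlier, for $p=1$ and $k=2$, in King \cite[Lemma 2]{king}. King also proved global exponential convergence in that case \cite[Theorem 6]{king}. Everything that we use is proved here.

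\section{Structure of the paper}

Section~\ref{sec:tangle} recalls the ledger and the attack. Section~\ref{sec:model} states the model and treats a fixed number of parents. Section~\ref{sec:control} proves the main theorem, and depends only on Section~\ref{sec:fluid}. Section~\ref{sec:end} concludes.

\section{The Tangle and the Tips Inflation Attack}
\label{sec:tangle}

In the version of the Tangle \cite{popov} considered here, an honest block picks $k$ parents uniformly at random among the tips. After a delay $h$ the block becomes visible as a tip, and its parents leave the tip pool. A tip is \emph{pending} if it has been picked but has not yet left, and \emph{free} otherwise.

During the attack only a proportion $p$ of the new blocks behave in this way. The others attach to blocks that are already approved, so each adds a tip and removes none.

\section{Model}
\label{sec:model}

\subsection{Fluid model}
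\label{sec:fluid}

Let $l(t)$, $x(t)$ and $w(t)$ be the amounts of tips, free tips and pending tips. The arrival rate is a constant $\beta>0$. Dividing the three variables by $\beta$, we take it to be $1$. Free tips are picked at the rate
\begin{equation}\label{eq:v}
v(t)=p\,k(t)\,\frac{x(t)}{l(t)},\qquad t\ge -h,
\end{equation}
where $k(t)>0$ is either a constant or the control law \eqref{eq:law} below. The model of \cite{FPKS} is
\begin{align}
x'(t)&=1-v(t),\label{eq:x}\\
l'(t)&=1-v(t-h),\label{eq:l}\\
w(t)&=\int_{t-h}^{t}v(u)\,du,\label{eq:w}
\end{align}
with initial data satisfying
\begin{equation}\label{eq:init}
x\ge0,\quad w\ge0,\quad l=x+w\qquad\text{on }[-h,0].
\end{equation}
A \emph{solution} is a continuous triple $(x,w,l)$ on $[-h,\infty)$, with $l>0$ so that \eqref{eq:v} is defined, which satisfies \eqref{eq:init} and obeys \eqref{eq:x}--\eqref{eq:w} for $t>0$. By continuity, \eqref{eq:w} also holds at $t=0$.

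We need two facts. First, $v\ge0$ on $[-h,0]$, so \eqref{eq:l} gives
\begin{equation}\label{eq:start}
l(t)\le l(0)+h\qquad(0\le t\le h).
\end{equation}
Second,
\begin{equation}\label{eq:shift}
l(s+h)=x(s)+h\qquad(s\ge0).
\end{equation}
Indeed, both sides have derivative $1-v(s)$. They agree at $s=0$ because \eqref{eq:l}--\eqref{eq:init} give $l(h)=l(0)+h-w(0)=x(0)+h$.

\subsection{A fixed number of parents}

Suppose that $k$ is constant and put $c=pk$. For $c>1$ the model has the equilibrium
\[
\hat x=\frac{h}{c-1},\qquad \hat w=h,\qquad \hat l=\frac{ch}{c-1}.
\]

\begin{thm}\label{thm:free}
Let $h>0$ and let $k$ be constant with $c=pk>1$. Given a solution of \eqref{eq:v}--\eqref{eq:init}, put $D=\max_{[0,h]}|l-\hat l|$. For every $\mu\ge0$ such that $e^{\mu h}+\mu(\hat l+D)<c$,
\begin{equation}\label{eq:decay}
|l(T)-\hat l|\le D\,e^{-\mu(T-h)}\qquad(T\ge0).
\end{equation}
The equilibrium is Lyapunov stable, and every solution converges to it exponentially.
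\end{thm}

\begin{proof}
Put $y=l-\hat l$. Substituting \eqref{eq:shift} into \eqref{eq:l} gives
\begin{equation}\label{eq:y}
l(t-h)\,y'(t)=y(t-h)-c\,y(t)\qquad(t>h).
\end{equation}
Let $t$ maximise $e^{\mu t}|y(t)|$ on $[0,T]$. If $t\le h$ or $y(t)=0$, then \eqref{eq:decay} holds. Otherwise maximality gives $y'(t)/y(t)\ge-\mu$ and $|y(t-h)|\le e^{\mu h}|y(t)|$. Dividing \eqref{eq:y} by $y(t)$, we obtain
\begin{equation}\label{eq:contra}
c\le e^{\mu h}+\mu\,l(t-h).
\end{equation}
For $\mu=0$ this is impossible. Hence \eqref{eq:decay} holds with $\mu=0$, and $l\le\hat l+D$ on $[0,\infty)$. This makes \eqref{eq:contra} impossible for every $\mu$ allowed in the statement, which proves \eqref{eq:decay}.

All sufficiently small $\mu>0$ are allowed. Since $(l-x-w)'=0$, we have $w=l-x$ throughout, so for $t\ge0$
\[
x(t)-\hat x=y(t+h),\qquad w(t)-\hat w=y(t)-y(t+h).
\]
Thus all three variables converge exponentially. Finally, $D\le|y(0)|+\int_{-h}^0|1-v(u)|\,du$. This tends to zero as the initial data tend uniformly to the equilibrium, where $v=1$, and stability follows.
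\end{proof}

\emph{Remark:} Stability is formulated in \cite{FPKS} for the linearised system, and that form follows too. Linearise \eqref{eq:v}--\eqref{eq:w} and $l=x+w$, and write $\zeta,\theta$ for the perturbations of $x,l$. The derivation of \eqref{eq:shift} gives $\theta(s+h)=\zeta(s)$ for $s\ge0$. Hence $\theta$ satisfies \eqref{eq:y} with $\hat l$ in place of $l(t-h)$, and the same argument shows that the perturbations decay exponentially.

\emph{Remark:} If $0\le c\le1$, then $l(t)\to\infty$. Indeed, the linear equation $x'=1-(c/l)x$ keeps $x\ge0$, so $l-x=w\ge0$ and $v\le c\le1$. Thus $l$ is nondecreasing on $[0,\infty)$. A finite limit $L$ is impossible, since \eqref{eq:shift} would give $l'(t)\to1-c+ch/L>0$.

\section{Control algorithm}
\label{sec:control}

The controller of \cite{FPKS} raises the number of parents once the tip pool passes a threshold $C$:
\begin{equation}\label{eq:law}
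k(t)=2+r\,\bigl(l(t)-C\bigr)^+,
\end{equation}
where $a^+=\max\{a,0\}$.

\subsection{Stability of the control law}

\begin{thm}\label{thm:control}
Let $r,C,h>0$ and $0<p\le1$. Every solution of \eqref{eq:v}--\eqref{eq:init} with the control law \eqref{eq:law} satisfies
\begin{equation}\label{eq:bound}
l(T)\le h+\max\left\{l(0),\frac{C}{2p},\frac1{rp}\right\}\qquad(T\ge0).
\end{equation}
\end{thm}

When $l\le C$ on $[-h,0]$, replacing $l(0)$ by $C$ gives exactly \cite[Theorem 2]{FPKS}.

\begin{proof}
Let $t$ maximise $l$ on $[0,T]$. It suffices to bound $l(t)$, and \eqref{eq:start} does so if $t\le h$. If $t>h$, then $l'(t)\ge0$, because $l\le l(t)$ on $[0,t]$. By \eqref{eq:l} this says $v(t-h)\le1$. So, at time $t-h$,
\begin{equation}\label{eq:chain}
p\,k\,x\;\le\;l\;\le\;C+(l-C)^+\;\le\;\max\left\{\frac C2,\frac1r\right\}k,
\end{equation}
where the last step is a term-by-term comparison with \eqref{eq:law}. Dividing by $pk$ and using \eqref{eq:shift},
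\[
l(t)=h+x(t-h)\le h+\max\left\{\frac{C}{2p},\frac1{rp}\right\}.\qedhere
\]
\end{proof}

\emph{Remark:} The proof in \cite{FPKS} locates the last time $S\le T$ at which $l\le C$ and shows that one may assume $T-S\ge h$. It then bounds $k/l$ from below on $[S,T]$, treating $rC\le2$ and $rC\ge2$ separately. Next it integrates a differential inequality for $x$ and estimates the resulting exponential in two further cases, before applying \eqref{eq:shift}. We keep \eqref{eq:shift} and the lower bound on $k/l$, which \eqref{eq:chain} obtains in one step for every $l>0$. The sign of $l'$ at a maximum replaces the analysis on $[S,T]$.

\emph{Remark:} The bound \eqref{eq:bound} also holds for an attack of varying strength, such as the one switched on and off in the simulations of \cite{FPKS}. Replace $p$ in \eqref{eq:v} by a piecewise continuous function with values in $[p,1]$, and read \eqref{eq:x} and \eqref{eq:l} in integrated form. Then \eqref{eq:start} and \eqref{eq:shift} are unchanged, and the proof applies with the left derivative of $l$.

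\section{Conclusions}
\label{sec:end}

Both stability theorems of \cite{FPKS} follow from the identity $l(s+h)=x(s)+h$ and the sign of a derivative at a maximum. These results concern the fluid model with constant arrival rate and delay. For the controlled system we prove boundedness, as in \cite{FPKS}. Its convergence to equilibrium, and bounds for the random ledger at a finite arrival rate, are not addressed here.

\end{document}
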